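\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathrm{X}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\U}{\mathbin{\mathrm{U}}}
\newcommand{\Sn}{\mathbin{\mathrm{S}}}
\newcommand{\at}{\mathord{@}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\Hsub}{\mathsf{H}_{\mathrm{sub}}}
\newcommand{\Hall}{\mathsf{H}_{\mathrm{all}}}
\newcommand{\Hpast}{\mathsf{H}_{\mathrm{past}}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\Real}{\mathrm{Real}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}
\newcommand{\si}{\mathsf{i}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\sn}{\mathsf{n}}

\title{Hardest Theorems for the Hilbert Calculus of LTL,
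and Their Short Proofs with Past Operators or Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardest Theorems for the Hilbert Calculus of LTL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the size of proofs in the usual Hilbert calculus for future-time
Linear Temporal Logic, counting each subformula once (the extended Frege
measure). We construct an explicit sequence of theorems that are the hardest
for this calculus: a proof of the $m$-th one yields, with polynomial overhead,
a proof of every valid formula of size at most a fixed fraction of $m$. The
same theorems have polynomial-size proofs if lemmas may use past operators or
a connective ranging over all instants, if the substitution rule is allowed, or
if one reasons on their translations into propositional schemata, with nested
lemmas and definitions. Hence the future calculus simulates any one of these
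systems if and only if it is polynomially bounded, which would imply both that
$\mathrm{NP}=\mathrm{PSPACE}$ and that classical extended Frege is polynomially
bounded. Moreover, unless the polynomial hierarchy collapses, each additional
alternation between future and past operators gives a superpolynomial speed-up
on future theorems.
\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) describes an execution from a moving present
instant. Propositional schemata \cite{jair} describe it from the outside, by
means of indexed propositions such as $p_0$ or $p_{\si+1}$ and of iterated
connectives such as $\bigwedge_{\si=0}^{\sn}$. Aravantinos, Caferra and Peltier
\cite{acp} gave polynomial translations between LTL and sequential schemata
(with numbers in unary), and went on to ask which formalism should be
preferred. Their comparison is informal. They observe that schemata give names
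to instants while LTL does not, and that schema procedures reason on several
instants at once while temporal procedures are local. They also propose to
extend the study to past operators.

Translations of formulae cannot settle this question, since they exist in both
directions. The size of proofs is a finer criterion. The Hilbert calculus of
future LTL is complete \cite{gpss}, so a future theorem never needs a lemma
about the past or about a named instant. The question is whether such lemmas
can save much work. The exponential succinctness of past formulae
\cite{markey} does not answer it, because the statement to be proved is the
same in both systems. Neither does the PSPACE-completeness of LTL \cite{sc},
which gives the same conditional lower bound for all systems.

Questions of this kind have been studied for modal logics with branching
frames. Hrube\v{s} \cite{hrubes} proved exponential lower bounds for their
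extended Frege systems. Je\v{r}\'abek showed that the substitution rule gives
an exponential speed-up in transitive logics of unbounded branching, and no
superpolynomial speed-up in basic logics of bounded width \cite{j09}. For basic
logics of bounded branching he obtained a superpolynomial speed-up under
hypotheses weaker than $\mathrm{NP}\neq\mathrm{PSPACE}$ \cite{j20}. This is the
closest work to ours. It does not cover LTL, past operators or schemata.

Let $\HH$ be the Hilbert calculus of future LTL, the size of a proof being its
number of distinct subformulae. We define future formulae
$\Omega_1,\Omega_2,\dots$, computable in time polynomial in the index, and
prove the following.
\begin{enumerate}
\item They are the hardest theorems of $\HH$. For some constant $C$, a proof of
$\Omega_m$ of size $s$ yields a proof of size $m^{O(1)}s$ of every valid
formula of size at most $m/C$ (Theorem~\ref{thm:hard}).
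\item They have polynomial-size proofs in $\HH$ extended with the substitution
rule, with a connective ranging over all instants, or with past operators. The
translations of their negations into schemata have polynomial-size
refutations, using nested lemmas and definitions (Theorems~\ref{thm:sub}
and~\ref{thm:easy}).
\end{enumerate}
Both statements are unconditional. Together they say that the speed-up is as
large as it could be: any lower bound for $\HH$, on any formulae whatsoever,
becomes up to polynomials a gap between $\HH$ and each of these systems. In
particular $\HH$ simulates one of them exactly when all LTL theorems have
polynomial-size $\HH$-proofs (Corollary~\ref{cor:main}). We also show that
every further alternation between future and past operators gives a
superpolynomial speed-up on future theorems, unless the polynomial hierarchy
collapses (Theorem~\ref{thm:hier}).

The formula $\Omega_m$ expresses the soundness of a model checker whose
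computation is written on the trace itself, after the execution that it is
supposed to exclude. It is hard because a future proof sees this computation
only through one truth value per subformula, so that the computation can be
cut out of the proof. Its short proof rests on a dichotomy. Where the execution
is short once its loops are erased, polynomially many questions to the model
checker suffice. Where it is long, it can serve as a clock and run the model
checker by itself.

Several ingredients are borrowed. The reduction of lassos to finite paths
follows \cite{bas,acp}. The evaluation of quantifiers along a counter is a
familiar device in hardness proofs \cite{ds}. The thinning of
Section~\ref{sec:markers} is a simple form of the symmetry breaking of
\cite{cv,msu}. Lemma~\ref{lem:dowd} adapts the classical simulation of
substitution by extension \cite{dowd,kp}. Section~\ref{sec:hier} is an
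interpolation argument in the tradition of \cite{hrubes,j20}; a link between
auxiliary history or prophecy variables and quantifiers in invariants appears,
for first-order systems, in \cite{mann,fmps}.

Section~\ref{sec:def} defines the calculi and the formulae $\Omega_m$.
Section~\ref{sec:hard} proves that these formulae are the hardest, and
Section~\ref{sec:sub} proves them with substitution. Section~\ref{sec:embed}
transfers that proof to past operators and to schemata.
Section~\ref{sec:hier} deals with alternation, Section~\ref{sec:disc} discusses
the scope of the results, and Section~\ref{sec:concl} concludes.

\section{Definitions and notations}\label{sec:def}

\subsection{Formulae}

\emph{Future formulae} are built from $\top$ and variables with $\neg$,
$\wedge$, $\X$ and $\U$. They are interpreted at the instants $t\in\mathbb N$
of an infinite sequence $\sigma$ of valuations, as usual. The other Boolean
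connectives, $\F$ and $\G$ are abbreviations. We consider three further
operators. $\Y\psi$ holds at $t$ iff $t>0$ and $\psi$ holds at $t-1$.
$\psi\Sn\chi$ holds at $t$ iff $\chi$ holds at some $t'\le t$ and $\psi$ holds
on $(t',t]$. Finally $\A\psi$ holds iff $\psi$ holds at all instants; it is the
temporal counterpart of the iteration $\bigwedge_{\si=0}^{\sn}$. A formula is
\emph{valid} if it holds at all instants of all interpretations.

The \emph{size} $|\phi|$ is the number of distinct subformulae of $\phi$. We
write
\[ \psi\at e \;:=\; \neg e\U(e\wedge\psi) \]
for the value of $\psi$ at the first instant, the present one included, at
which $e$ holds. The operators $\X$ and $\at e$ act componentwise on tuples. For
tuples, $\alpha=\beta$ is the conjunction of the componentwise equivalences,
and $0$ and $1$ denote tuples of $\bot$ and of $\top$.

\subsection{Calculi}

\begin{definition}
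A rule $\alpha_1,\dots,\alpha_l\,/\,\beta$ (with $l\ge0$) is \emph{sound} if
$\beta$ holds at all instants of every interpretation in which the $\alpha_i$
hold at all instants. A \emph{calculus} is a finite set of sound rules. A
\emph{proof} is a sequence of distinct lines, each obtained from earlier ones
by an instance of a rule, and its \emph{size} is the number of distinct
subformulae of its lines. A calculus is \emph{complete} if it derives every
sound rule of its language.
\end{definition}

For classical logic this size measure gives a system equivalent to extended
Frege \cite{cr}; see \cite[Section~2.2]{j20}.

We fix a complete calculus $\HH$ for future formulae. The usual axiomatizations
\cite{gpss,lpz} qualify, since a sound rule corresponds to the valid formula
$\bigwedge_i\G\alpha_i\imp\beta$ and the rule $a/\G a$ is derivable. The choice
of $\HH$ changes sizes by a constant factor only. We consider three extensions.
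\begin{itemize}
\item $\Hsub$ adds the \emph{substitution rule}: from a line $\psi$ infer any
substitution instance of $\psi$.
\item $\Hall$ adds the operator $\A$ and the rules
\begin{equation}\label{eq:A}
\A a\imp a,\qquad \A a\eqv\X\A a,\qquad b\eqv\X b,\ b\imp a\;/\;b\imp\A a .
\end{equation}
\item $\Hpast$ is any complete calculus for the language with $\Y$ and $\Sn$
(see \cite{lpz}) that contains $\HH$ and the axioms
\begin{equation}\label{eq:S}
\begin{gathered}
b\imp a\Sn b,\qquad a\Sn b\imp a\vee b,\\
\X(a\Sn b)\eqv\X b\vee(\X a\wedge(a\Sn b)).
\end{gathered}
\end{equation}
\end{itemize}
A system \emph{simulates} another if it has, for every proof of a \emph{future}
formula in the other, a proof of the same formula of polynomially related size.
$\HH$ is \emph{polynomially bounded} if every valid future $\phi$ has an
$\HH$-proof of size $|\phi|^{O(1)}$.

Since $\HH$ is complete, an instance of any fixed sound future rule costs a
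constant number of new lines and subformulae. We call such an inference
\emph{elementary} and justify it semantically. Our arguments use finitely many
such rules, independently of the size of the formulae. A statement about a
tuple or a Boolean formula is obtained by repeating them for each component or
subformula.

\begin{example}
Call $\psi$ \emph{rigid} once $\psi\eqv\X\psi$ has been derived. Every formula
$\G\F\psi$ is rigid, and so are Boolean combinations of rigid formulae. Suppose
that $\F e$ has been derived. Elementary steps show that $\X$ and $\at e$
commute with the Boolean connectives, leave rigid formulae unchanged, and turn
a line $\psi$ into the lines $\X\psi$ and $\psi\at e$. We refer to this as
\emph{shifting} the line $\psi$.
\end{example}

\subsection{The formulae $\Omega_m$}

We start from a universal transition system. A \emph{state} is a valuation of
the tuple $z=(d,x)$, where $x=(x_1,\dots,x_m)$. The \emph{program} $d$ has a
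variable $d_{i,\lambda}$ for each $i\le m$ and each literal $\lambda$ over $x$
and $x'$. Let $h$ be the length of $z$, and put
\[
I(z):=x_1,\qquad
R(z,z'):=(d'=d)\wedge\Bigl(x'=x\ \vee\
\bigwedge_{i\le m}\bigvee_{\lambda}(d_{i,\lambda}\wedge\lambda)\Bigr).
\]
Thus $R$ is reflexive, and the program selects any transition relation given by
$m$ clauses. By the standard construction \cite{sm}, one computes in polynomial
time a quantified Boolean formula
\[ T(a,b)=Q_1y_1\cdots Q_Ny_N\,M(a,b,y) \]
which is true iff the state $b$ is reachable from the state $a$ by $R$. Let
$\circ_r$ be $\wedge$ if $Q_r=\forall$, and $\vee$ otherwise.

\begin{definition}\label{def:cnt}
Let $u$ and $\ell=(\ell_1,\ell_2,\dots)$ be tuples of formulae.
$\Cnt(u;\ell)$ is the conjunction, over all $r$, of
\[
\F\ell_r,\qquad
\neg\ell_r\imp\X(u,\ell_{<r})=(u,\ell_{<r}),\qquad
\neg\ell_r\wedge\X\ell_r\imp\X\ell_{>r}=0 .
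\]
If $u$ and $\ell$ have lengths $2h$ and $N$, we put $W[u;\ell]:=W_0$, where
\[ W_N:=M(u,\ell),\qquad W_{r-1}:=W_r\circ_r(W_r\at\ell_r). \]
\end{definition}

A binary counter with most significant bit $\ell_1$, which keeps $u$ constant
until it overflows, satisfies $\Cnt(u;\ell)$. On such a counter, downward
induction on $r$ shows that whenever $\ell_{>r}=0$, the formula $W_r$ has the
value of $Q_{r+1}y_{r+1}\cdots Q_Ny_N\,M(u,\ell_{\le r},y_{>r})$. So $W[u;\ell]$
reports the value of $T(u)$ when $\ell=0$.

\begin{definition}
Let $\kappa=(\kappa^1,\kappa^2,\kappa^3,y)$ be new variables, each $\kappa^i$ of
length $h$, and let $w_{ij}:=W[\kappa^i,\kappa^j;y]$. Let $\Delta$ be the
conjunction of $\X z=z$, $\Cnt(\,;\kappa)$, $\F(\kappa=0)$ and
\[
\begin{aligned}
y=0&\imp\bigl(R(\kappa^1,\kappa^2)\imp w_{12}\bigr),\\
y=0&\imp\bigl(w_{12}\wedge w_{23}\imp w_{13}\bigr),\\
y=0&\imp\bigl(I(\kappa^1)\wedge\kappa^2=z\imp\neg w_{12}\bigr).
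\end{aligned}
\]
We put $f:=\G\Delta$, $\ \Pi:=R(z,\X z)\U f$, and
$\ \Omega_m:=\Pi\imp\neg I(z)$.
\end{definition}

In a model of $\Pi$, an execution runs for a while and stops in some state. A
counter then enumerates all triples of states. The reports form a transitive
relation that contains $R$ and relates no initial state to the last state.
$\Omega_m$ concludes that the execution did not start in an initial state. Its
validity will follow from Theorem~\ref{thm:sub}.

\section{Embedding LTL theorems in $\Omega_m$}\label{sec:hard}

\subsection{Splicing a fixed suffix}

Let $E_0,\dots,E_\nu$ be future formulae, $\theta_0,\dots,\theta_\nu$
substitutions of future formulae for variables, and $\sigma$ an interpretation.
From a given interpretation we build a new one in phases. Phase $j$ reads the
variables through $\theta_j$ and lasts up to and including the first instant at
which $E_j$ holds. After phase $\nu$ comes $\sigma$. The following formula
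$\psi^j$ gives the value of $\psi$ when the current phase is $j$.

\begin{definition}
$\psi^{\nu+1}$ is $\top$ if $\sigma,0\models\psi$, and $\bot$ otherwise. For
$j\le\nu$, the map $\psi\mapsto\psi^j$ fixes $\top$, commutes with $\neg$ and
$\wedge$, and satisfies
\[
\begin{aligned}
p^j&:=\theta_j(p),\\
(\X\psi)^j&:=(\neg E_j\wedge\X\psi^j)\vee(E_j\wedge\X\psi^{j+1}),\\
(\psi\U\chi)^j&:=(\psi^j\wedge\neg E_j)\U
\bigl(\chi^j\vee(\psi^j\wedge E_j\wedge\X(\psi\U\chi)^{j+1})\bigr).
\end{aligned}
\]
\end{definition}

\begin{lemma}\label{lem:splice}
If $\psi$ has an $\HH$-proof of size $s$, then $\psi^0$ has an $\HH$-proof of
size $O((\nu+1)s+s')$, where $s'$ is the total size of the $E_j$ and of the
$\theta_j(p)$ for the variables $p$ of the proof.
\end{lemma}

\begin{proof}
Consider a rule $\rho=\alpha_1,\dots,\alpha_l/\beta$ of $\HH$. Call an
assignment of truth values to the subformulae $\xi$ of $\rho$ \emph{realized}
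if it gives their values at instant $0$ of some interpretation in which all
$\alpha_i$ hold at all instants. Let $\Real(b)$ be a Boolean formula, in
variables $b=(b_\xi)_\xi$, that defines the realized assignments. As $\rho$ is
sound, $\Real(b)\imp b_\beta$ is a tautology.

Take a new variable $e$. Define $\xi'$ by the clauses for $\xi^j$, with $e$ in
place of $E_j$, with $b_\zeta$ in place of each $\zeta^{j+1}$, and with $a'=a$
for the variables $a$ of $\rho$. We claim that the rule
\begin{equation}\label{eq:real}
\Real(b),\ \alpha_1',\dots,\alpha_l'\;/\;\Real((\xi')_\xi)
\end{equation}
is sound. Suppose that its premises hold at all instants, and fix $t$. Let
$t'\ge t$ be the first instant satisfying $e$. Take the values of the variables
of $\rho$ on $[t,t']$, followed by an interpretation realizing the value of $b$
at $t'+1$. If there is no such $t'$, take the values on $[t,\infty)$. By
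induction on $\xi$, at each instant $i$ of the interval used, $\xi'$ holds in
the original interpretation iff $\xi$ holds at $i-t$ in the new one. Hence the
$\alpha_i$ hold throughout the new interpretation, and it realizes the values
of the $\xi'$ at $t$. This proves the claim.

We now follow the given proof and derive $\chi^j$ for each line $\chi$ and each
$j\le\nu$. Consider an inference, an instance of $\rho$ in which $\xi$ becomes
$\bar\xi$. Put $\Real^j:=\Real((\bar\xi^{\,j})_\xi)$. The premises of the
inference are valid, so they hold throughout $\sigma$. Thus $\Real^{\nu+1}$ is
a true variable-free formula of bounded size. For $j=\nu,\dots,0$, an instance
of \eqref{eq:real} derives $\Real^j$ from $\Real^{j+1}$ and the lines
$\bar\alpha_i^{\,j}$. Then $\bar\beta^{\,j}$ follows. Each step is elementary,
since $\HH$ has finitely many rules. \qed
\end{proof}

The interpretation $\sigma$ enters the new proof only through $s$ constants,
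however long the computation that it contains.

\subsection{From lassos to paths}

\begin{lemma}\label{lem:lasso}
There is a constant $C$ such that, for every valid future formula $\phi$ and
every $m\ge C|\phi|$, some state $z_\infty$ has the following properties.
\begin{enumerate}
\item $z_\infty$ is not reachable from any state satisfying $I$.
\item Let $g$ be a future formula such that $g\wedge z=z_\infty$ is
satisfiable. If $(R(z,\X z)\U g)\imp\neg I(z)$ has an $\HH$-proof of size $s$,
then $\phi$ has one of size $m^{O(1)}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ and $\hat v$ be tuples of variables indexed by the subformulae of
$\phi$. Let $\Step(v,v')$ consist of the usual tableau clauses: those for the
Boolean connectives, $v_{\X\psi}\eqv v'_\psi$, and
$v_{\psi\U\chi}\eqv v_\chi\vee(v_\psi\wedge v'_{\psi\U\chi})$. Let
$E_1,\dots,E_{\nu-1}$ list the clauses $\neg v_{\psi\U\chi}\vee v_\chi$, and
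let both $E_0$ and $E_\nu$ be $v=\hat v$.

We let $x$ consist of $x_1$, $v$, $\hat v$, bits $q_0,\dots,q_\nu$, and padding.
Let $d_\phi$ be the program for the following $O(|\phi|)$ clauses, where
$q_{-1}=\top$ and $0\le j\le\nu$:
\begin{equation}\label{eq:prog}
\begin{aligned}
x_1&\imp\neg v_\phi\wedge\neg q_0\wedge\dots\wedge\neg q_\nu,\\
\neg q'_\nu&\imp\Step(v,v')\wedge\hat v'=\hat v,\\
\neg q_j\wedge q'_j&\imp E_j\wedge q_{j-1}.
\end{aligned}
\end{equation}
The state $z_\infty$ has program $d_\phi$, all $q_j$ true, and the other bits
of $x$ false.

\emph{Property 1.} Take a path from a state satisfying $I$ to $z_\infty$, and
delete its stuttering steps. At least one step remains, so all $q_j$ and
$v_\phi$ are false at the start. Let $t_\nu$ be the first instant after which
$q_\nu$ is true. Going backwards with the third line of \eqref{eq:prog}, we
find instants $t_0<\dots<t_\nu$ such that $E_j$ holds at $t_j$. Up to $t_\nu$,
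the values of $v$ form a $\Step$-path and $\hat v$ is constant. So $v$ has the
same value at $t_0$ and $t_\nu$. Repeating the segment between them gives an
infinite $\Step$-path on which each of $E_1,\dots,E_{\nu-1}$ holds infinitely
often. On such a path $v_\psi$ is the truth value of $\psi$, by induction on
$\psi$. Then $\phi$ is false at instant $0$, a contradiction.

\emph{Property 2.} We first define a recurrent tableau state by formulae. Let
$\psi_1,\psi_2,\dots$ be the subformulae of $\phi$, and put
\[
\chi_0:=\top,\qquad \gamma_i:=\G\F(\chi_{i-1}\wedge\psi_i),\qquad
\chi_i:=\chi_{i-1}\wedge(\psi_i\eqv\gamma_i).
\]
Each $\gamma_i$ is rigid. The rule
$\F a\,/\,\F(a\wedge(b\eqv\G\F(a\wedge b)))$ is sound, as one sees by
distinguishing whether $a\wedge b$ holds infinitely often. It gives $\F\chi_i$
for all $i$. From now on we read $v$ as $(\psi_i)_i$ and $\hat v$ as
$(\gamma_i)_i$. Then $\Step(v,\X v)$, $\X\hat v=\hat v$ and every $\F E_j$ have
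polynomial-size proofs.

Let $\theta_j$ act on $v$ and $\hat v$ in this way, send $d$ to $d_\phi$, and
send $q_i$ to $\top$ iff $i<j$. Let $\theta_0(x_1):=\neg\phi$. All other values
are $\bot$. Choose $\sigma$ satisfying $g\wedge z=z_\infty$ at instant $0$.

For $j\le\nu$, the formula $R(z,\X z)^j$ has a polynomial-size proof. Indeed,
the tuple $(\X z)^j$ equals $\X\theta_j(z)$ under $\neg E_j$. Under $E_j$ it
equals $\X\theta_{j+1}(z)$ if $j<\nu$, and $z_\infty$ if $j=\nu$. The first
line of \eqref{eq:prog} is immediate. The second follows from the facts above,
except on the step to $z_\infty$, where $q'_\nu$ is true. The premise of the
third holds only for the current phase $j$ and under $E_j$.

Put $P:=R(z,\X z)\U g$. We have $P^{\nu+1}=\top$. For $j=\nu,\dots,0$, an
elementary step derives $P^j$ from $R(z,\X z)^j$, $\F E_j$ and $P^{j+1}$.
Lemma~\ref{lem:splice} gives $P^0\imp\neg\neg\phi$, and $\phi$ follows. \qed
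\end{proof}

\begin{theorem}\label{thm:hard}
If $\Omega_m$ has an $\HH$-proof of size $s$, then every valid future formula
of size at most $m/C$ has an $\HH$-proof of size $m^{O(1)}s$.
\end{theorem}

\begin{proof}
Take $z_\infty$ from Lemma~\ref{lem:lasso}. Consider the interpretation in
which $z$ is constantly $z_\infty$ and $\kappa$ is a cyclic binary counter.
There $w_{ij}$ has the value $T(\kappa^i,\kappa^j)$ whenever $y=0$. By
Property~1, $\Delta$ holds at all instants. So Property~2 applies with $g=f$.
\qed
\end{proof}

\section{Proving $\Omega_m$ with substitution}\label{sec:sub}

\subsection{A first attempt}

One would like to prove by induction on time that the current state is
reachable from the first one. The reports will indeed provide a formula
$\hT(a,b)$ for reachability. But it consults later instants, so it is
meaningful only for rigid $a$ and $b$, and we cannot put $z$ in place of $b$.
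Substitution lets us give a rigid name to the current state, and thus ask
polynomially many questions. This is enough for a binary search along an
execution of exponential length. However, the execution may be arbitrarily
long.

We shall therefore cut the execution into blocks. Each block is short enough,
once loops are erased, for its ends to be related by $\hT$ without induction.
Each block after the first is also long enough to evaluate $T$ by itself. This
local evaluation is an ordinary formula, to which induction applies.

\subsection{Names}

Fix new variables, called \emph{parameters}: tuples $o,a,b,c$ of length $h$, and
$p_1,\dots,p_N$. Let $K$ be the conjunction of $\Pi$ and of $\G(p\eqv\X p)$ for
all parameters $p$. We write $\Vdash\psi$ when the line $K\imp\psi$ has been
derived in $\Hsub$. In this section all formulae have size polynomial in $m$,
each lemma adds polynomially many lines, and each is applied polynomially many
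times.

Since $K\imp\X K$ is derivable, elementary steps can be carried out under
$\Vdash$. All parameters are then rigid, and we have
\[
\Vdash R(z,\X z),\qquad\Vdash\F f,\qquad\Vdash f\imp\X f\wedge\Delta .
\]
The substitution rule is used in two ways.
\begin{description}
\item[Instantiation.] From $\Vdash\psi$ we get $\Vdash\theta\psi$ whenever
$\theta$ replaces parameters by parameters or constants. Indeed $K$ implies
$\theta K$.
\item[Naming.] From $\Vdash a=\alpha\imp\psi$ we get $\Vdash\psi$, provided that
$a$ occurs neither in $\alpha$ nor in $\psi$; likewise for $o,b,c$. To see
this, instantiate one component of $a$ by $\top$ and by $\bot$, and combine the
two lines. This removes one conjunct of $a=\alpha$. Repeat $h$ times.
\end{description}

\subsection{All evaluations agree}

A \emph{counter} is a triple $(g,u,\ell)$, with no parameter other than $o$,
such that $\Vdash g\imp\X g\wedge\Cnt(u;\ell)$. It is an \emph{evaluator} if
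$u$ and $\ell$ have lengths $2h$ and $N$. Thus $(f,(),\kappa)$ is a counter,
and each $(f,(\kappa^i,\kappa^j),y)$ is an evaluator.

Given a counter and a rigid tuple $\tau$, put
$Z(\tau):=g\wedge(u,\ell)=(\tau,0)$, where $\tau$ is padded with $\bot$ to the
right length. If $\tau$ covers $u$ and $\ell_{<r}$, then
\begin{equation}\label{eq:jump}
\Vdash Z(\tau)\imp Z(\tau,\bot)\wedge Z(\tau,\top)\at\ell_r .
\end{equation}
Indeed, by the three parts of Definition~\ref{def:cnt}, the bit $\ell_r$
eventually becomes true, $u$ and $\ell_{<r}$ do not change until then, and
$\ell_{>r}$ is then $0$. This is one elementary step for each component.

We have $\Vdash\F(f\wedge\kappa=0)$. Applying \eqref{eq:jump} to the first
$3h$ bits of $\kappa$ in turn, with a case distinction on the corresponding
parameter, gives
\begin{equation}\label{eq:cover}
\Vdash\F\bigl(f\wedge\kappa=(a,b,c,0)\bigr).
\end{equation}
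Define the rigid formula
\[
\hT(a,b):=\G\F\bigl(f\wedge(\kappa^1,\kappa^2,y)=(a,b,0)\wedge w_{12}\bigr).
\]

\begin{lemma}\label{lem:agree}
For every evaluator $(g,u,\ell)$,
\[
\Vdash g\wedge(u,\ell)=(a,b,0)\imp\bigl(W[u;\ell]\eqv\hT(a,b)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau_r=(a,b,p_1,\dots,p_r)$. Let $P^+_r$ be the disjunction of the two
formulae $\F(Z(\tau_r)\wedge W_r)$ associated with the given evaluator and with
$(f,(\kappa^1,\kappa^2),y)$. Define $P^-_r$ in the same way with $\neg W_r$. We
derive $\Vdash\neg(P^+_r\wedge P^-_r)$ for $r=N,\dots,0$.

For $r=N$, the formula $P^+_N$ implies $M(\tau_N)$ and $P^-_N$ implies
$\neg M(\tau_N)$, because $M(\tau_N)$ is rigid. Next suppose that
$Q_r=\forall$. By \eqref{eq:jump} and the definition of $W_{r-1}$,
\[
\begin{aligned}
&\Vdash P^+_{r-1}\imp P^+_r[\bot/p_r]\wedge P^+_r[\top/p_r],\\
&\Vdash P^-_{r-1}\imp P^-_r[\bot/p_r]\vee P^-_r[\top/p_r].
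\end{aligned}
\]
Two instantiations of the line for $r$ then give the line for $r-1$. If
$Q_r=\exists$, exchange the signs $+$ and $-$.

Finally, assume $g\wedge(u,\ell)=(a,b,0)$. If $W[u;\ell]$ holds, then $P_0^+$
holds, so $P^-_0$ fails. Hence $w_{12}$ is true at all present or future
instants with $f\wedge(\kappa^1,\kappa^2,y)=(a,b,0)$. By \eqref{eq:cover} there
are infinitely many, so $\hT(a,b)$ holds. If $W[u;\ell]$ fails, then $P_0^-$
holds, so $P^+_0$ fails, and so does $\hT(a,b)$. \qed
\end{proof}

\begin{lemma}\label{lem:T}
We have
\begin{align}
&\Vdash R(a,b)\imp\hT(a,b),\label{eq:T1}\\
&\Vdash\hT(a,b)\wedge\hT(b,c)\imp\hT(a,c),\label{eq:T2}\\
&\Vdash f\wedge b=z\wedge I(a)\imp\neg\hT(a,b).\label{eq:T3}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:agree} and instantiation, under $f\wedge\kappa=(a,b,c,0)$ the
formulae $w_{12},w_{23},w_{13}$ are equivalent to $\hT(a,b),\hT(b,c),\hT(a,c)$.
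So $\Delta$ gives the three statements under this condition, which eventually
holds by \eqref{eq:cover}. The first two are rigid. For the third, $f\wedge b=z$
persists and the rest is rigid. \qed
\end{proof}

\subsection{Cutting the execution into blocks}\label{sec:markers}

For tuples $\alpha,\beta$ without parameters, write $\alpha\leadsto\beta$ when
\[ \Vdash a=\alpha\wedge b=\beta\imp\hT(a,b). \]
This relation has the following properties.
\begin{enumerate}
\item[(i)] $z\leadsto z$ and $z\leadsto\X z$, by \eqref{eq:T1}.
\item[(ii)] It is transitive, by instantiation, \eqref{eq:T2}, and naming of
the middle tuple.
\item[(iii)] If $\alpha\leadsto\beta$ then $\X\alpha\leadsto\X\beta$. If
moreover $\Vdash\F e$, with $e$ free of parameters, then
$\alpha\at e\leadsto\beta\at e$. This is shifting.
\item[(iv)] If $\alpha\leadsto\beta$, $\alpha\leadsto\beta'$ and
$\Vdash\gamma=\beta\vee\gamma=\beta'$, then $\alpha\leadsto\gamma$.
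\end{enumerate}

\begin{definition}
A \emph{marker} is a formula $e$ without parameters such that $\Vdash f\imp e$
(hence $\Vdash\F e$) and $z\leadsto z\at e$.
\end{definition}

The formula $\top$ is a marker. By (i)--(iii), every marker $e$ satisfies
\begin{equation}\label{eq:next}
z\leadsto\X(z\at e)\qquad\text{and}\qquad z\leadsto(\X(z\at e))\at e .
\end{equation}

\begin{lemma}\label{lem:thin}
From a marker $e$ one obtains a marker $e^\sharp$, of size $|e|+m^{O(1)}$, such
that $\Vdash e^\sharp\imp e$ and
$\Vdash e^\sharp\wedge\neg f\imp\neg\X(e^\sharp\at e)$.
\end{lemma}

The last statement says that, until $f$ holds, no two consecutive $e$-instants
are both kept.

\begin{proof}
We first erase loops. Put $e':=e\wedge(f\vee z\neq\X(z\at e))$. A discarded
instant carries the same state as the next $e$-instant. So an elementary step
for each bit gives $\Vdash z\at e'=z\at e$. Hence $e'$ is a marker, and
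\begin{equation}\label{eq:differ}
\Vdash e'\wedge\neg f\imp z\neq\X(z\at e').
\end{equation}
Let $\lambda_0,\dots,\lambda_{2h-1}$ be the literals over $z$. Put $g_0:=e'$,
\[
g_{i+1}:=g_i\wedge\neg\bigl(\neg f\wedge\lambda_i\wedge
\X((g_i\wedge\neg\lambda_i)\at e')\bigr),
\]
and $e^\sharp:=g_{2h}$.

We show by induction that each $g_i$ is a marker. Suppose that an instant is
discarded in passing from $g_i$ to $g_{i+1}$. The next $e'$-instant then
satisfies $g_i\wedge\neg\lambda_i$. It is therefore the next $g_i$-instant, and
it is not discarded at this stage. Thus
$\Vdash g_i\wedge\neg g_{i+1}\imp\X(g_{i+1}\at g_i)$. It follows, bit by bit,
that $z\at g_{i+1}$ equals $z\at g_i$ if $g_{i+1}\at g_i$ holds, and equals
$(\X(z\at g_i))\at g_i$ otherwise. By \eqref{eq:next} and (iv), $g_{i+1}$ is a
marker.

Finally, assume $e^\sharp\wedge\neg f\wedge\X(e^\sharp\at e)$. Since
$e^\sharp$ implies $e'$ and $e'$ implies $e$, we have $\X(e^\sharp\at e')$. By
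\eqref{eq:differ}, some $\lambda_i$ is true now and false at the next
$e'$-instant. That instant satisfies $e^\sharp$, hence $g_i$. So $g_{i+1}$ is
false now, a contradiction. This is a case distinction over the $2h$ literals.
\qed
\end{proof}

Now put $e_N:=\top$ and, for $r=N,\dots,1$,
\[ e_{r-1}:=e_r^\sharp,\qquad \ell_r:=e_{r-1}\at e_r . \]
The $e_r$-instants cut time into blocks, of which they are the last instants.
The bit $\ell_r$ says that the current $e_r$-block is the last one in its
$e_{r-1}$-block. Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:reset}
\Vdash e_{r-1}\wedge\neg f\imp\neg\X\ell_r .
\end{equation}

\begin{lemma}\label{lem:eval}
With $u:=(o,z\at e_0)$, the triple $(\top,u,\ell)$ is an evaluator.
\end{lemma}

\begin{proof}
We check the three parts of Definition~\ref{def:cnt}. Note that $f$ implies
$e_{r-1}$, which implies $\ell_r$. This gives $\F\ell_r$. It also shows that
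$\neg\ell_r$ implies $\neg e_i$ for all $i<r$. Under $\neg e_i$, any formula
$\psi\at e_i$ keeps its value at the next instant. Since $o$ is rigid, $u$ and
$\ell_{<r}$ are unchanged.

Finally, assume $\neg\ell_r\wedge\X\ell_r$. Then $e_r$ holds, because $\ell_r$
changes, and $f$ fails. For $i>r$ we thus have $e_{i-1}\wedge\neg f$, and
\eqref{eq:reset} gives $\neg\X\ell_i$. \qed
\end{proof}

\subsection{The induction}

\begin{theorem}\label{thm:sub}
$\Omega_m$ has an $\Hsub$-proof of size $m^{O(1)}$.
\end{theorem}

\begin{proof}
Let $w:=W[u;\ell]$ for the evaluator of Lemma~\ref{lem:eval}, and put
\[ z^+:=\X(z\at e_0),\qquad D:=e_0\wedge\neg f\wedge\X w . \]
Informally, $D$ marks the end of a block such that the next block finds its own
last state reachable from $o$. By \eqref{eq:reset}, $e_0\wedge\neg f$ implies
$\X\ell=0$. Lemma~\ref{lem:agree}, with $a$ instantiated by $o$ and shifted by
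$\X$, gives
\begin{equation}\label{eq:local}
\Vdash e_0\wedge\neg f\wedge b=z^+\imp\bigl(\X w\eqv\hT(o,b)\bigr).
\end{equation}

Assume $I(o)\wedge e_0\wedge b=z\wedge\hT(o,b)$ and $c=z^+$. By \eqref{eq:T3},
$f$ fails. By \eqref{eq:next} we have $\hT(b,c)$, so $\hT(o,c)$ by
\eqref{eq:T2}. By \eqref{eq:local}, with $c$ for $b$, we get $\X w$, hence $D$.
Naming removes the assumption on $c$. Shifting the result by $\at e_0$ yields
\begin{equation}\label{eq:prop}
\Vdash I(o)\wedge b=z\at e_0\wedge\hT(o,b)\imp D\at e_0 .
\end{equation}

As $e_0$ is a marker, $o=z\wedge b=z\at e_0$ implies $\hT(o,b)$. With
\eqref{eq:prop} and naming of $b$, we obtain the base case
\[ \Vdash I(o)\wedge o=z\imp D\at e_0 . \]
By \eqref{eq:local}, $D\wedge b=z^+$ implies $\hT(o,b)$. With \eqref{eq:prop}
shifted by $\X$, and naming of $b$, we obtain the step
\[ \Vdash I(o)\wedge D\imp\X(D\at e_0). \]
So $I(o)\wedge o=z$ implies that $D$ holds infinitely often. But $D$ implies
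$\neg f$, and $f$ eventually holds forever. An elementary step gives
$\Vdash o=z\imp\neg I(o)$, hence $\Vdash o=z\imp\neg I(z)$. Naming of $o$ gives
$\Vdash\neg I(z)$. Substituting $\bot$ for all parameters in $K\imp\neg I(z)$
yields $\Omega_m$. \qed
\end{proof}

\section{Embedding substitution in the past and in schemata}\label{sec:embed}

\subsection{Past operators}

\begin{lemma}\label{lem:dowd}
$\Hall$ simulates $\Hsub$, and $\Hpast$ simulates $\Hall$.
\end{lemma}

\begin{proof}
For the second claim, read $\A a$ as $\neg(\top\Sn\F\neg a)$. The rules
\eqref{eq:A} remain sound, so $\Hpast$ derives them.

For the first, let $\phi_1,\dots,\phi_l$ be an $\Hsub$-proof of size $s$. We
define substitutions $\eta_l,\dots,\eta_0$, starting with the identity
$\eta_l$. If $\phi_j$ comes from a rule of $\HH$, let $\eta_{j-1}:=\eta_j$.
Otherwise $\phi_j=\theta\phi_i$ for some $i<j$, and we may assume that $\theta$
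moves only variables of $\phi_i$. We then put
\[
c_j:=\A\,\eta_j\phi_j,\qquad
\eta_{j-1}(p):=(c_j\wedge\eta_j(p))\vee(\neg c_j\wedge\eta_j\theta(p)).
\]
Each stage adds $O(s)$ subformulae.

By induction on $j$, we derive $\eta_j\phi_1,\dots,\eta_j\phi_j$. In the first
case we repeat the inference. In the second, $c_j$ is rigid. So elementary
steps along the subformulae of $\phi_i$ give
$\neg c_j\imp(\eta_{j-1}\phi_i\eqv\eta_j\phi_j)$. The induction hypothesis
gives $\neg c_j\imp\eta_j\phi_j$. The last rule of \eqref{eq:A} turns this into
$\neg c_j\imp c_j$, so $c_j$ is derived. It yields $\eta_j\phi_j$. It also makes
$\eta_{j-1}$ and $\eta_j$ provably equivalent on all variables, which transfers
the earlier lines. For $j=l$ we obtain $\phi_l$, in size $O(s^2)$. \qed
\end{proof}

\subsection{Schemata}

We recall what we need of the translation $\lceil\phi\rceil$ of
\cite[Section~5.3]{acp}. It has an indexed symbol for each subformula $\psi$,
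which we write $[\psi]$. It is the conjunction of $[\phi]_0$, of constraints
that make the indices $0,\dots,\sn$ a lasso with a marked start of the loop,
and of an axiom $\mathrm{Ax}_\psi$ for each compound subformula and for $\top$.
On a lasso, $\mathrm{Ax}_\psi$ says exactly that the values of $[\psi]$ result
from applying the main connective of $\psi$ to the symbols of its arguments.
For $\U$, it also determines an auxiliary symbol, for the version $\U'$ of $\U$
that does not go round the loop.

As lemmas we allow nested schemata whose indices and bounds stay within
$[0,\sn]$ and are given by $0$, $\sn$ or iteration variables, up to additive
constants. These are first-order sentences on finite words. Call a deductive
system for them \emph{adequate} if
\begin{itemize}
\item it can introduce a fresh symbol $q$ by a definition
$\bigwedge_{\si=0}^{\sn}(q_\si\eqv s)$, where $q$ does not occur in $s$;
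\item it derives every sound inference between such schemata, by a derivation
that remains correct under any renaming of the symbols.
\end{itemize}
First-order logic with definitions, the axioms of a discrete order with
endpoints and the induction scheme is adequate \cite{doets}. Only finitely many
sound inferences are used below.

\begin{lemma}\label{lem:schemata}
If a future formula $\phi$ has an $\Hall$-proof of size $s$, then
$\lceil\neg\phi\rceil$ has a refutation of size $s^{O(1)}$ in any fixed adequate
system.
\end{lemma}

\begin{proof}
We introduce $[\psi]$ for the subformulae of the proof that have no symbol yet,
smaller ones first. The definitions for the Boolean connectives and $\X$ are
read off the axioms. Writing $\mathrm{start}_\sj$ for the mark of the start of
the loop, the others are
\[
\begin{aligned}
[\psi\U'\chi]_\si&\eqv\bigvee_{\sj=\si}^{\sn}\Bigl([\chi]_\sj\wedge
\bigwedge_{\mathsf l=\si}^{\sj-1}[\psi]_{\mathsf l}\Bigr),\qquad
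[\A\psi]_\si\eqv\bigwedge_{\sj=0}^{\sn}[\psi]_\sj,\\
[\psi\U\chi]_\si&\eqv[\psi\U'\chi]_\si\vee
\Bigl(\bigwedge_{\sj=\si}^{\sn}[\psi]_\sj\wedge
\bigvee_{\sj=0}^{\sn}(\mathrm{start}_\sj\wedge[\psi\U'\chi]_\sj)\Bigr).
\end{aligned}
\]
A fixed sound inference then gives $\mathrm{Ax}_\psi$. For $\A$, we take the
definition itself as the axiom.

We derive $\bigwedge_{\si=0}^{\sn}[\chi]_\si$ for each line $\chi$. Consider an
instance of a rule $\rho$, and the boundedly many axioms for the instances of
the compound subformulae of $\rho$. On a lasso, every formula built with $\X$,
$\U$ and $\A$ is periodic from the start of the loop on. It thus holds at all
instants iff it holds at $0,\dots,\sn$. Since $\rho$ is sound, these axioms, the
lasso constraints and the schemata for the premises entail the schema for the
conclusion. This is a renaming of a fixed sound inference. The last schema
contradicts $[\neg\phi]_0$ and $\mathrm{Ax}_{\neg\phi}$. \qed
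\end{proof}

\subsection{Consequences}

Theorem~\ref{thm:sub} and the last two lemmas give the following.

\begin{theorem}\label{thm:easy}
$\Omega_m$ has proofs of size $m^{O(1)}$ in $\Hall$ and in $\Hpast$, and
$\lceil\neg\Omega_m\rceil$ has a refutation of size $m^{O(1)}$ in any fixed
adequate system.
\end{theorem}

We regard a refutation of $\lceil\neg\phi\rceil$, together with $\phi$, as a
proof of $\phi$.

\begin{corollary}\label{cor:main}
Let $\mathsf P$ be $\Hsub$, $\Hall$, $\Hpast$ or a sound adequate system for
schemata. The following are equivalent:
\begin{enumerate}
\item $\HH$ simulates $\mathsf P$;
\item the formulae $\Omega_m$ have polynomial-size $\HH$-proofs;
\item $\HH$ is polynomially bounded.
\end{enumerate}
They imply that $\mathrm{NP}=\mathrm{PSPACE}$ and that classical extended Frege
is polynomially bounded.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:sub} and~\ref{thm:easy} give $1\imp2$, and
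Theorem~\ref{thm:hard} gives $2\imp3$. For $3\imp1$, a proof is at least as
large as its conclusion.

Assume 3. Validity in LTL is PSPACE-complete \cite{sc}, and proofs are checked
in polynomial time, so $\mathrm{NP}=\mathrm{PSPACE}$. Next, erase every $\X$
and replace each $\psi\U\chi$ by $\chi$. This computes truth values in constant
interpretations, so the rules of $\HH$ become classically sound. An $\HH$-proof
of a tautology thus becomes a Frege proof with shared subformulae, which
extended Frege simulates. \qed
\end{proof}

\section{Alternating future and past}\label{sec:hier}

The past proofs above switch between the two directions of time polynomially
often. We now show that, unless the polynomial hierarchy collapses, no bounded
number of switches is enough to simulate $\Hpast$.

\begin{definition}
Let $\mathcal F_0=\mathcal P_0$ be the propositional formulae.
$\mathcal F_{k+1}$ is the closure of $\mathcal P_k$ under Boolean connectives,
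$\X$ and $\U$. $\mathcal P_{k+1}$ is the closure of $\mathcal F_k$ under Boolean
connectives, $\Y$ and $\Sn$. An $\HH_k$-proof is an $\Hpast$-proof whose lines
are in $\mathcal F_k$.
\end{definition}

Thus $\HH_1$ is equivalent to $\HH$, and $\HH_2$ allows future reasoning about
pure past formulae.

\subsection{Games}

A \emph{$k$-round game} consists of a Boolean formula $M(y)$ and a division of
the tuple $y$ into consecutive nonempty rounds $y^1,\dots,y^k$, with $k\ge2$.
Two players, Future~($+$) and Past~($-$), choose the rounds alternately. Future
chooses the last one, and wins iff $M$ is true. Let $y_+$ and $y_-$ be the bits
of each player, read as binary numbers with the earliest bit most significant.

Let $\Next_+(y,y')$ say that $y'_-=y_-+1$, and that $y$ and $y'$ agree before the
first bit at which $y_-$ and $y'_-$ differ. Define $\Next_-$ symmetrically. If a
player has a winning strategy, list its plays by increasing value of the
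opponent's bits. Consecutive plays then satisfy that player's relation $\Next$.
With a new variable $s$, put
\[
\begin{aligned}
\beta&:=\bigl(s\wedge M\wedge\Next_+(y,\X y)\bigr)\U\bigl(s\wedge M\wedge y_-=1\bigr),\\
\beta_0&:=\beta\wedge y_-=0,\\
\alpha&:=\bigl(\neg s\wedge\neg M\wedge\Next_-(\X y,y)\bigr)\U
\bigl(\neg s\wedge\neg M\wedge y_+=0\wedge\X\beta_0\bigr),\\
\Theta&:=\neg(\alpha\wedge y_+=1).
\end{aligned}
\]
(As before, $1$ is the tuple of $\top$.) The future formula $\Theta$ says that
a list for Past, in reverse order, is never followed by a list for Future.

\begin{lemma}\label{lem:up}
For a $k$-round game, $\Theta$ has an $\HH_k$-proof whose size is polynomial in
$|M|$ and the length of $y$, uniformly in $k$.
\end{lemma}

\begin{proof}
We let the two lists play against each other, defining a play
$c=(c^1,\dots,c^k)$ round by round. If round $r$ belongs to Future, let
$\hit_r$ say that $s$ holds and that $y$ agrees with $c$ on Past's earlier
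rounds, and put $c^r:=y^r\at\hit_r$. If it belongs to Past, let $\hit_r$ say
that $\neg s$ holds and that $y$ agrees with $c$ on Future's earlier rounds, and
put $c^r:=\neg\hit_r\Sn(\hit_r\wedge y^r)$ componentwise. Then $c^r$ is in
$\mathcal F_r$ or $\mathcal P_r$ according to the player, so all of $c$ is in
$\mathcal F_k$.

Using \eqref{eq:S} and elementary steps, we derive $\hit_r\imp c^r=y^r$, and
\[
\begin{aligned}
\neg\hit_r&\imp\X c^r=c^r&&\text{for Future's rounds},\\
\neg\X\hit_r&\imp\X c^r=c^r&&\text{for Past's rounds}.
\end{aligned}
\]
The rest of the proof uses only rules of $\HH$, so it stays in $\mathcal F_k$.
Put
\[ J_+:=\neg M(c)\wedge y_-\le c_-,\qquad J_-:=M(c)\wedge y_+\le c_+ . \]

Assume $s\wedge M(y)\wedge J_+$. If $y_-=c_-$, then all of Future's $\hit_r$
hold and $y=c$, a contradiction. So $y_-<c_-$, and in particular $y_-\neq1$.
Assume also $\X s\wedge\Next_+(y,\X y)$. Then $\X c_-=c_-$ and
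$y_-<\X y_-\le c_-$. Consider a round $r$ of Future. If $\hit_r$ fails, $c^r$ is
unchanged. If it holds, then $y_-$ and $c_-$ agree before round $r$, and
$\X y_-$, which lies between them, agrees with them there too. Hence $\X\hit_r$
holds and $\X y^r=y^r$, so $c^r$ is again unchanged. Thus $\X c=c$ and $\X J_+$.
The facts about binary numbers used here have polynomial-size propositional
proofs, by cases on the first differing bits. Induction along $\U$ now gives
$\beta\imp\neg J_+$, hence $\beta_0\imp M(c)$.

Under $\neg s\wedge\X s$ we have $\X c=c$. So the right argument of $\alpha$
implies $J_-$. The mirror image of the previous argument shows that
$\neg s\wedge\neg M(y)\wedge J_-$ implies $y_+\neq1$, and that
\[
\neg s\wedge\X(\neg s\wedge\neg M(y)\wedge J_-)\wedge\Next_-(\X y,y)\imp J_- .
\]
Induction along $\U$ gives $\alpha\imp J_-$, and $\Theta$ follows. \qed
\end{proof}

\subsection{From proofs back to games}

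\begin{lemma}\label{lem:down}
From an $\HH_k$-proof of $\Theta$, for a game with any number of rounds, one
obtains a game with the same winner that has $k$ rounds (possibly empty) and a
polynomial-time referee.
\end{lemma}

\begin{proof}
Think of a finite nonempty word $u$ followed by an infinite word $v$. A
\emph{transcript} has one bit for each subformula of the proof whose main
connective is temporal. Future owns the bits of $\X\psi$ and $\psi\U\chi$. They
stand for the values of $\psi$ and of $\psi\U\chi$, respectively, at the first
position of $v$. Past owns the bits of $\Y\psi$ and $\psi\Sn\chi$, which stand
for the values of $\psi$ and of $\psi\Sn\chi$ at the last position of $u$.

Given a transcript, all subformulae can be evaluated on $u$ alone, using
Future's bits to look beyond its end. Call $u$ \emph{faithful} if Past's bits
agree with the values so computed. Define evaluation and faithfulness for $v$
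symmetrically. If both words are faithful, then the computed values are the
true values in $uv$, by induction on formulae.

Let $\mathcal C_r$ be $\mathcal F_r$ if $k-r$ is even, and $\mathcal P_r$
otherwise. These sets increase with $r$ and are closed under subformulae. The
bit of a formula is played in the first round $r$ such that $\mathcal C_r$
contains the formula. Then the rounds belong alternately to the two players,
the last one to Future. The opponent's bits needed to compute a given bit are
played in earlier rounds. So a player who holds a word can always make it
faithful.

For each inference of the proof, the transcript induces bits for the temporal
subformulae of the rule used. Call the inference \emph{left-broken} if there is
a finite word over the variables of the rule, faithful to these bits, on which
the premises evaluate to true everywhere and the conclusion to false somewhere.
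Define \emph{right-broken} in the same way with infinite words. Both properties
are read from a finite table, as there are finitely many rules. The referee
declares Future the winner iff the bit of $\X\beta_0$ is true and the first
broken inference, if there is one, is not left-broken.

Suppose that Future wins the original game. Let him play faithfully to a word
$v$ that begins with his list, with $s$ true. The bit of $\X\beta_0$ is then
true. All lines before the first broken inference are true throughout $v$, since
otherwise an earlier inference would be right-broken. So $v$ induces a faithful
infinite word on which the premises of that inference are true everywhere. If
the inference were left-broken, gluing the two words would contradict the
soundness of the rule. Thus Future wins.

Suppose that Past wins the original game. Let her play faithfully to her
reversed list $u$, with $s$ false. If the bit of $\X\beta_0$ is false, she wins.
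Otherwise $\Theta$ evaluates to false at the start of $u$, so some inference is
left-broken. By the symmetric argument, the first broken inference is not
right-broken. It is therefore left-broken, and Past wins. \qed
\end{proof}

\begin{theorem}\label{thm:hier}
Let $k\ge1$. If $\HH_k$ simulates $\HH_{k+1}$, then the polynomial hierarchy
collapses to $\Sigma^p_k$. If $\HH_k$ simulates $\Hpast$, then
$\mathrm{PSPACE}=\Sigma^p_k$.
\end{theorem}

\begin{proof}
Under the first assumption, Lemma~\ref{lem:up} gives polynomial-size
$\HH_k$-proofs of $\Theta$ for all $(k+1)$-round games. In the game of
Lemma~\ref{lem:down}, let the first player supply such a proof along with his
first move, and lose if it is incorrect. Every correct proof gives the same
winner. So deciding whether Future wins a $(k+1)$-round game is in $\Sigma^p_k$
or in $\Pi^p_k$. This problem is hard for both classes, so they coincide. Under
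the second assumption the same argument applies to games with any number of
rounds, for which the problem is PSPACE-complete. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Anonymous and named instants}

The results give a precise form to the distinction drawn in \cite{acp}. The
proof of Theorem~\ref{thm:sub} goes beyond $\HH$ only by naming present truth
values and by instantiating such names. Lemma~\ref{lem:dowd} shows that an
iteration over all instants can do this work. That one feature of schemata
already makes the hardest theorems of $\HH$ easy.

These statements concern calculi with arbitrary lemmas and abbreviations. They
say nothing about finding proofs, nor about the particular tableau procedures
compared in \cite{acp}.

The sharing of subformulae in $\Omega_m$ itself is inessential. Introduce a
variable for each subformula, let $\delta$ be the conjunction of their
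definitions, and let $q$ be the variable for $\Omega_m$. Then $\G\delta\imp q$
has polynomial length when written in full. It follows from $\Omega_m$ by
polynomially many elementary steps. Conversely, substituting the subformulae
back throughout an $\HH$-proof of it yields an $\HH$-proof of $\Omega_m$.

\subsection{Why the separation needs a hypothesis}

Corollary~\ref{cor:main} is an equivalence. We do not prove that $\HH$ fails to
be polynomially bounded. Doing so would require a major lower bound, as it does
for the quantified Frege systems of \cite{bbcp}.

\begin{proposition}
If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ and classical extended Frege is
polynomially bounded, then $\HH$ is polynomially bounded.
\end{proposition}

\begin{proof}
Let $\phi$ be valid, and take $m=C|\phi|$ and $z_\infty$ from
Lemma~\ref{lem:lasso}. Let $V(z)$ be a polynomial-size circuit for the states
reachable from $I$. The tautologies $I(z)\imp V(z)$,
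$V(z)\wedge R(z,z')\imp V(z')$ and $z=z_\infty\imp\neg V(z)$ have
polynomial-size $\HH$-proofs. Replace $z'$ by $\X z$ throughout the second
proof. Induction along $\U$ gives $(R(z,\X z)\U(z=z_\infty))\imp\neg I(z)$, and
Property~2 of Lemma~\ref{lem:lasso} applies. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

The Hilbert calculus of future LTL has an explicit sequence of hardest
theorems. They have short proofs with past operators, with substitution, and
through the translation into schemata with nested lemmas and definitions. So
although formulae travel in both directions between LTL and schemata, short
proofs can be brought back only if every LTL theorem has a short proof. Unless
the polynomial hierarchy collapses, every reversal of the direction of time
adds proving power.

\emph{Future work.} We do not know whether $\Hall$ simulates $\Hpast$, or
whether $\Hpast$ simulates first-order reasoning on schemata. Nor do we know
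hardest theorems for $\Hpast$: Lemma~\ref{lem:splice} depends on the fixed
suffix being unaffected by what precedes it. Finally, it would be useful to
know whether naming can be added to practical temporal provers so that they
find proofs like that of Theorem~\ref{thm:sub}.

\end{document}
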